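# How Much May an Activity Cost? Approximation Thresholds for Non-obviously Manipulable Group Activity Selection with Non-negative Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the additively separable Group Activity Selection Problem when weights over other agents are non-negative but preferences over activities may be negative, so that taking part can have a cost. We ask how large costs can be before the social welfare becomes hard to approximate.

Let $c$ be the largest cost divided by the smallest positive weight. We find a sharp threshold at $c=1$. For $n$ agents, we give a polynomial-time algorithm with ratio $2$ if $c\le1$, and $2+3\sqrt{(c-1)n}$ otherwise. In contrast, for every fixed $c>1$, achieving ratio $n^{1/2-\varepsilon}$ is NP-hard. Unless $\mathsf P=\mathsf{NP}$, the exponent of our guarantee is optimal throughout the transition $c=1+n^{-\beta}$, for fixed rational $0\le\beta<1$.

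For unrestricted costs, we determine two exact ratios, again unless $\mathsf P=\mathsf{NP}$. If an optimum retains at least a fixed rational fraction $s>0$ of its benefit after paying its costs, the best ratio is $2/s$. With a fixed number $m\ge3$ of activities it is $m/2$, assuming the Unique Games Conjecture. All lower bounds hold for binary weights. For $m\ge3$, one deterministic non-obviously manipulable mechanism attains all the upper bounds, provided the range of preferences contains $0$ and is unbounded above, and the range of weights contains $0$ and $1$.

## 1 Introduction

In the Group Activity Selection Problem [6], agents care both about what they do and about who does it with them. Its additively separable version (AS-GASP) [3] describes these concerns by a *preference* for each activity and a *weight* for each other agent. A planner collects these values and looks for an assignment of high social welfare, possibly leaving some agents out.

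Strategyproof deterministic mechanisms cannot approximate the optimum even when all values are non-negative [13]. Fomenko and Varricchio [14] therefore studied the weaker requirement of *non-obvious manipulability* (NOM). They obtained polynomial-time NOM mechanisms with ratio $2-1/m$ for non-negative values, and with ratio $n^2$ when only the weights may be negative. They also proved that no bounded ratio is achievable in polynomial time when both kinds of values may be negative, unless $\mathsf P=\mathsf{NP}$.

We consider the fourth combination: company is always welcome, but an activity may be a burden. A trip takes time and money, for example, and may be worthwhile only if enough friends come along. The signs alone say little about this setting, since it contains both negligible and prohibitive costs. This suggests a quantitative question.

> *How large can the costs be, compared with the value of company, before efficient mechanisms lose their constant approximation ratio?*

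**Our Contribution.** We measure costs in two ways. The *cost ratio* $c$ compares the largest single cost with the smallest positive weight. The *margin* $s$ is the fraction of an optimal assignment's total benefit that remains after its costs are subtracted. Table 1 collects the results.

| Instances | Ratio of our mechanism | Ratio ruled out |
|---|---|---|
| $c\le1$ | $2$ (Thm. 3) | none proved here |
| $c\le1+n^{-\beta}$, $0\le\beta<1$ | $2+3n^{(1-\beta)/2}$ (Thm. 3) | $n^{(1-\beta)/2-\varepsilon}$ (Thm. 4) |
| $c\le c_0$, $c_0>1$ | $\sqrt n$ (Thm. 2) | $n^{1/2-\varepsilon}$ (Thm. 4) |
| $c\le c_0$, $c_0>1$, fixed $m$ | $m/2$ (Thm. 2) | $m/2-\varepsilon$ (Thm. 4, UGC) |
| margin at least $s$ | $2/s$ (Thm. 5) | $2/s-\varepsilon$ (Thm. 6) |

*Table 1: Results for non-negative weights and $m\ge3$. The parameters $\beta,c_0,s$ are fixed rationals. The mechanism is NOM on the admissible domains of Section 2.2. The lower bounds apply to all polynomial-time algorithms, hold for binary weights, and assume $\mathsf P\ne\mathsf{NP}$. UGC marks the additional use of the Unique Games Conjecture.*

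Our main result is the threshold in the first three rows. A constant ratio is possible as long as one friend compensates for any activity. If costs may exceed this level by any fixed amount, the problem is essentially as hard as with unrestricted costs. The algorithm rests on a dichotomy. If the friendship graph has many independent cycles, bringing everyone together yields high welfare. If it has few, we approximate the optimum within a factor of the order of the square root of their number.

The dependence on the margin is gradual, and we determine it exactly. Finally, we turn any approximation algorithm into a NOM mechanism on admissible domains, without affecting any of the ratios in the table.

**Related Work.** The closest work is [14]. It shows that, for arbitrary preferences, non-negative weights and $m\ge2$, every optimal mechanism is NOM, but it gives no approximation for this case. Its conclusion lists the opposite sign combination as open. Since its own theorems treat that combination, ours may be the one intended. To our knowledge, neither the cost ratio nor the margin has been studied for the AS-GASP.

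NOM is due to Troyan and Morrill [23] and has been applied to hedonic games in [11, 12]. Black-box constructions of NOM mechanisms appear in fair division [22]. Ours uses the observation, central to [14], that other agents can outweigh any fixed declaration.

Several of our tools are classical, and the bounds $\sqrt n$ and $m/2$ are adaptations of known arguments. The first uses the greedy rule of Lehmann, O'Callaghan and Shoham [19]; a ratio $O(\sqrt n)$ also follows from results on demand queries [4]. The second parallels guarantees for independent sets in coloured graphs [15] and for supermodular labeling [24]. Our tree prices are an instance of the duality for packing subtrees [2].

For the margin, we stop the rounding of Kleinberg and Tardos [17] early. Roundings of this kind give constant ratios for related problems without costs [1, 18]. Measuring a guarantee by the profitability of the optimum has precedent in [9]. Our matching lower bound uses the set systems of [8, 10], which Cardinal and Dumeunier [5] used for covering problems with convex objectives. The endpoint $s=1$ is essentially known from [1, 5]; our contribution there is the dependence on $s$.

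## 2 Preliminaries

We write $x_+=\max\{x,0\}$, and $y(S)=\sum_{i\in S}y_i$ for a vector $y$ indexed by agents. All declared values are rationals given in binary.

### 2.1 The AS-GASP with Costly Activities

An instance has a set $\mathcal N$ of $n\ge2$ agents and a set $A$ of $m\ge1$ activities. Agent $i$ has preferences $p_i:A\to\mathcal P$ and weights $w_i:\mathcal N\setminus\{i\}\to\mathcal W$. **Weights are non-negative throughout the paper.** They are *binary* if they lie in $\{0,1\}$.

An assignment $\mathbf z$ gives each agent some $z_i\in A\cup\{a_\emptyset\}$. An agent in the *void activity* $a_\emptyset$ has utility $0$. Any other agent has utility
$$u_i(\mathbf z)=p_i(z_i)+\sum_{j\ne i:\,z_j=z_i}w_i(j).$$
The social welfare is $\mathsf{SW}(\mathbf z)=\sum_i u_i(\mathbf z)$, and its maximum is $\mathsf{opt}\ge0$. An assignment is an *$\alpha$-approximation* if $\mathsf{opt}\le\alpha\,\mathsf{SW}(\mathbf z)$.

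The *cost ratio* of an instance is
$$c=\frac{\max_{i,a}(-p_i(a))_+}{\min\{w_i(j):w_i(j)>0\}},$$
with $c=0$ if all weights vanish.

The *cost* of an assignment is $C(\mathbf z)=\sum_{i:z_i\in A}(-p_i(z_i))_+$, and its *benefit* is $B(\mathbf z)=\mathsf{SW}(\mathbf z)+C(\mathbf z)$. The *margin* $s$ of an instance is the largest value of $\mathsf{SW}(\mathbf z)/B(\mathbf z)$ over optimal assignments. We set $s=1$ if $\mathsf{opt}=0$.

### 2.2 Mechanism Design Framework

Agent $i$ has true values $v_i=(p_i^t,w_i^t)$ and submits a declaration $d_i=(p_i,w_i)$. A mechanism $\mathcal M$ maps the profile $\mathbf d$ to an assignment. Approximation refers to declared values, whereas incentives refer to true ones.

**Definition 1 ([23]).** A mechanism is *non-obviously manipulable* if, for all $i$, $v_i$ and $d_i$:

1. $\sup_{\mathbf d_{-i}}u_i(\mathcal M(v_i,\mathbf d_{-i}))\ge\sup_{\mathbf d_{-i}}u_i(\mathcal M(d_i,\mathbf d_{-i}))$;
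2. $\inf_{\mathbf d_{-i}}u_i(\mathcal M(v_i,\mathbf d_{-i}))\ge\inf_{\mathbf d_{-i}}u_i(\mathcal M(d_i,\mathbf d_{-i}))$.

This property depends on the ranges of values. We call $(\mathcal P,\mathcal W)$ *admissible* if $\mathcal P$ contains $0$ and is unbounded above, and $\{0,1\}\subseteq\mathcal W$. Examples are arbitrary preferences with non-negative weights, and preferences in $[-c_0,\infty)$, for $c_0\ge0$, with binary weights.

**Useful Notation.** Let $\hat w(i,j)=w_i(j)+w_j(i)$. The *friendship graph* has an edge $\{i,j\}$ of weight $\hat w(i,j)$ whenever this number is positive. A *group* is a set $S\subseteq\mathcal N$ together with an activity $a\in A$. Its *value* is
$$f_a(S)=\sum_{i\in S}p_i(a)+\sum_{\{i,j\}\subseteq S}\hat w(i,j).$$

A *packing* is a family of disjoint groups, whose activities may repeat. Its value is the sum of their values. A packing defines an assignment in which uncovered agents are void. Since weights are non-negative, the welfare of this assignment is at least the value of the packing. Conversely, every assignment defines a packing of the same value, so it suffices to construct packings.

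We denote by $\Gamma$ the sum of the absolute values of all declared preferences and weights.

## 3 Approximation and NOM

We first deal with incentives, so that the remaining sections can concentrate on computation. Fix a deterministic algorithm $\mathcal A$ and a rational $\varepsilon\in(0,1]$. A pair $(j,a)\in\mathcal N\times A$ is *dominant* if
$$p_j(a)>(1+1/\varepsilon)\,(\Gamma-p_j(a)).$$
This implies $p_j(a)>\Gamma/2$, so at most one pair is dominant.

**Mechanism 1.**

1. If $(j,a)$ is dominant, assign to $a$ agent $j$ and all agents $k$ with $w_j(k)>0$. Leave the others void.
2. Otherwise, take the best assignment among $\mathcal A(\mathbf d)$ and the $m+1$ assignments that give everyone the same element of $A\cup\{a_\emptyset\}$. Then make void every agent who is alone in an activity for which she declared a negative preference.

**Theorem 1.** *On every admissible domain, Mechanism 1 is NOM, and its welfare is at least $\min\{\mathsf{SW}(\mathcal A(\mathbf d)),\ \mathsf{opt}/(1+\varepsilon)\}$.*

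*Proof.* Step 2 returns welfare at least $\mathsf{SW}(\mathcal A(\mathbf d))$. In Step 1, let $R=\Gamma-p_j(a)$. The output has welfare at least $p_j(a)-R>R/\varepsilon$. The welfare of any assignment is the sum of a subset of the declared values, and for the output this subset includes $p_j(a)$. Hence the optimum exceeds the output by at most $R$, which proves the welfare bound.

*Condition 1.* No assignment gives $i$ more than
$$\bar u=\max\Big\{0,\ \max_a p_i^t(a)+\sum_{j\ne i}w_i^t(j)\Big\}.$$
Let $i$ be truthful and let the others declare only zeros. If a dominant pair exists, it consists of $i$ and her favourite activity, and Step 1 gives her $\bar u$. Otherwise, the welfare equals her utility, and one of the assignments compared in Step 2 has welfare $\bar u$. She again receives $\bar u$.

*Condition 2.* Let $a^*$ minimize $p_i^t$, let $j^*$ minimize $w_i^t$, and put
$$\underline u=\min\{0,\ p_i^t(a^*)+w_i^t(j^*)\}.$$
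If $i$ is truthful and ends up alone or void, her utility is non-negative in either step. If she has company, it is at least $p_i^t(a^*)+w_i^t(j^*)$. Truthful reporting thus guarantees $\underline u$.

Now fix any $d_i$. Let $j^*$ declare a weight in $\{0,1\}$ for $i$, and a preference for $a^*$ large enough to make $(j^*,a^*)$ dominant. Let all other entries of $\mathbf d_{-i}$ be zero. If the weight is $0$, then $i$ is void. If it is $1$, then $i$ joins $a^*$ with $j^*$ only. Her worst case under $d_i$ is therefore at most $\underline u$. ∎

For binary weights, arbitrary or non-negative preferences and $m\ge2$, optimality and NOM are in general incompatible [14]. Applying Theorem 1 to an exact algorithm shows that an arbitrarily small loss removes this incompatibility.

## 4 Approximate Mechanisms

We start with guarantees that ignore the size of the costs, and then turn to the cost ratio and the margin. Two routine arguments about running time are given in the appendix.

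### 4.1 Arbitrary Costs

**Lemma 1.** *A group of maximum value, and a best assignment among those using at most two activities of $A$, can be computed in polynomial time.*

Give each agent a polynomially bounded integer *size* $\sigma_i\ge0$, and suppose that $f_a(S)\le0$ whenever $\sigma(S)=0$. The procedure $\mathsf{Greedy}(\sigma)$ considers the groups of positive value among the remaining agents. It selects one maximizing $f_a(S)/\sqrt{\sigma(S)}$, removes its agents, and repeats until no such group remains.

**Lemma 2.** *$\mathsf{Greedy}(\sigma)$ runs in polynomial time. Let $\mathcal O$ be a packing of groups of positive value, and suppose that each selected set $S$ meets at most $\sigma(S)$ groups of $\mathcal O$. Then the value of $\mathcal O$ is at most $\sqrt{\sigma(\mathcal N)}$ times that of the greedy packing.*

*Proof of the value bound.* By the stopping rule, every group $(O,a')$ of $\mathcal O$ meets a selected group. Charge it to the first such group $(S,a)$. All of $O$ was available when $S$ was selected, so
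$$f_{a'}(O)\le f_a(S)\sqrt{\sigma(O)/\sigma(S)}.$$
At most $\sigma(S)$ disjoint sets are charged to $S$. By Cauchy–Schwarz, their values of $\sqrt{\sigma(O)}$ sum to at most $\sqrt{\sigma(S)\sigma(\mathcal N)}$. The total charge to $S$ is thus at most $f_a(S)\sqrt{\sigma(\mathcal N)}$. ∎

**Theorem 2.** *For non-negative weights, an optimum can be computed in polynomial time if $m\le2$, and a $\min\{m/2,\sqrt n\}$-approximation if $m\ge3$.*

*Proof.* Lemma 1 settles $m\le2$. For larger $m$, the two most valuable activities of an optimum carry at least a fraction $2/m$ of its welfare, so Lemma 1 gives ratio $m/2$. For ratio $\sqrt n$, apply Lemma 2 with unit sizes to the groups of positive value in an optimum. ∎

### 4.2 Bounded Cost Ratio

Welfare is additive over the connected components of the friendship graph, so we treat each component $K$ separately. Write $\mathsf{opt}_K$ for its optimum.

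Fix a rooted spanning tree $T$ of $K$, and call the other edges *chords*. Let $\rho$ be the number of chords and $r$ their total weight. Let $f_a^T(S)$ be the value of a group when chords are ignored. A *subtree* is a non-empty set of agents that is connected in $T$.

The first lemma solves the problem on $T$ and distributes its optimum among the agents.

**Lemma 3.** *One can compute in polynomial time prices $y_i\ge0$ such that $f_a^T(S)\le y(S)$ for all $S\subseteq K$ and $a\in A$, together with a packing of value at least $y(K)$.*

*Proof.* From the leaves upwards, define
$$h_i(a)=p_i(a)+\sum_{j\text{ child of }i}\big(\hat w(i,j)+h_j(a)-y_j\big)_+,\qquad y_i=\big(\max_a h_i(a)\big)_+.$$
By induction, $h_i(a)-y_i$ is the maximum of $f_a^T(S)-y(S)$ over subtrees $S$ whose top vertex is $i$. This maximum is non-positive. Summing over the components of $T[S]$ gives the inequality for every $S$.

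Now scan the agents from the root downwards. Whenever $i$ is uncovered and $y_i>0$, select a subtree $S$ with top vertex $i$ and an activity $a$ such that $f_a^T(S)=y(S)$. An earlier subtree meeting $S$ would contain $i$, so the selected subtrees are disjoint. They cover all agents of positive price, and hence have total value at least $y(K)$. ∎

The *reduced instance* on $K$ has preferences $p_i(a)-y_i$ and the original weights. Its group values are $f'_a(S)=f_a(S)-y(S)\le f_a(S)$, and its optimum $\mathsf{opt}'_K$ satisfies
$$\mathsf{opt}_K\le y(K)+\mathsf{opt}'_K.\tag{1}$$
By Lemma 3, every group of positive reduced value contains both endpoints of a chord.

Suppose $\rho\ge1$. Let $F$ be the set of endpoints of chords, and let $T_F$ be the smallest subtree of $T$ containing $F$. Write $\deg(i)$ for degrees in $T_F$, and define
$$\sigma_i=\begin{cases}\deg(i)+1&i\in F,\\ \deg(i)-2&i\in T_F\setminus F,\\ 0&i\notin T_F.\end{cases}$$
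All leaves of $T_F$ belong to $F$, so sizes are non-negative. Since $\sum_{i\in T_F}(\deg(i)-2)=-2$, we have
$$\sigma(K)=3|F|-2\le6\rho.\tag{2}$$
A set of size zero misses $F$ and has non-positive reduced value. We may therefore run $\mathsf{Greedy}(\sigma)$ on the reduced instance.

Call $S$ *anchored* if every component of $T[S]$ meets $F$. A component that misses $F$ has non-positive reduced value and no edge to the rest of $S$. Deleting it neither decreases $f'_a(S)$ nor increases $\sigma(S)$. We can thus require the greedy procedure to select only anchored sets.

**Algorithm 1.** For each component $K$, compute:

1. a single group of maximum value;
2. the packing of Lemma 3;
3. if $\rho\ge1$, the packing selected by $\mathsf{Greedy}(\sigma)$ on the reduced instance, using anchored sets.

Keep the candidate of largest original value, and return the union over all components.

Let $b\ge0$ be the value kept for $K$. The next lemma is useful when there are few chords.

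**Lemma 4.** $\mathsf{opt}_K\le\big(1+\min\{\rho,\sqrt{6\rho}\}\big)\,b$.

*Proof.* Since $y(K)\le b$, by (1) it suffices to bound $\mathsf{opt}'_K$. Take an optimal packing $\mathcal O$ of the reduced instance whose groups are anchored and have positive reduced value. Each contains a chord, so there are at most $\rho$ groups. Each has reduced value at most $b$, by the first candidate. Hence $\mathsf{opt}'_K\le\rho b$.

For the other bound, let $\rho\ge1$. We claim that an anchored set $S$ meets at most $\sigma(S)$ groups of $\mathcal O$. It is enough to prove this for each component $Q$ of $T[S]$.

A group $O$ meeting $Q$ is anchored, so it contains a path of $T$ from a vertex of $Q$ to some $u\in F$. Either $u\in Q$, or the path contains an edge leaving $Q$. Such an edge separates $u$ from the non-empty set $Q\cap F$, and therefore belongs to $T_F$. Thus $O$ contains a vertex of $Q\cap F$ or both endpoints of an edge of $T_F$ leaving $Q$. Disjoint groups use different vertices and edges.

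The set $Q\cap T_F$ is a subtree, so exactly $2+\sum_{i\in Q\cap T_F}(\deg(i)-2)$ edges of $T_F$ leave it. As $|Q\cap F|\ge1$, the number of groups meeting $Q$ is at most
$$|Q\cap F|+2+\sum_{i\in Q\cap T_F}(\deg(i)-2)\ \le\ 3|Q\cap F|+\sum_{i\in Q\cap T_F}(\deg(i)-2)\ =\ \sigma(Q).$$
This proves the claim. Lemma 2 and (2) now give $\mathsf{opt}'_K\le\sqrt{6\rho}\,b$. ∎

So far the cost ratio has played no role. If all weights vanish, the components are single agents and Algorithm 1 is optimal. Otherwise, scale the instance so that the smallest positive weight is $1$. Every edge then has weight at least $1$, and every preference is at least $-c$. Put $D=(c-1)_+|K|$.

**Lemma 5.** $\mathsf{opt}_K\le2b+D$ *and* $\rho\le b+1+D$.

*Proof.* Let $g$ be the maximum of $f_a^T(S)$ over all subtrees $S$ and activities $a$; it may be negative. Starting from a maximizer, add the other agents of $K$ one at a time along tree edges. Each addition changes $f_a^T$ by at least $1-c$. Consequently,
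$$b\ge f_a(K)=f_a^T(K)+r\ge g-D+r.$$

If an optimum leaves everyone void, the first claim is trivial. Otherwise, ignoring chords splits its groups into at least one subtree. Bound the value of one subtree by $g$ and the values of the others by their prices. Chords contribute at most $r$, so
$$\mathsf{opt}_K\le g+y(K)+r\le2b+D.$$

For the second claim, every activity $a$ satisfies
$$b\ge f_a(K)\ge(|K|-1+\rho)-c|K|\ge\rho-1-D.\qquad∎$$

**Theorem 3.** *For non-negative weights and cost ratio $c$, Algorithm 1 runs in polynomial time and has approximation ratio at most $2+3\sqrt{(c-1)_+\,n}$. In particular, it is a $2$-approximation when $c\le1$.*

*Proof.* The running time follows from Lemmas 1–3. Fix a component and let $x=\sqrt D$. It suffices to prove $\mathsf{opt}_K\le(2+3x)b$.

If $b\ge x$, Lemma 5 gives $\mathsf{opt}_K\le2b+x^2\le(2+x)b$.

If $b<x$, Lemma 5 gives $\rho<1+x+x^2$. For $x\le2$, this implies $\rho<1+3x$. For $x>2$, it implies $6\rho<6+6x+6x^2\le(1+3x)^2$. In both cases Lemma 4 yields the bound. ∎

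We next show that the threshold $c=1$ and the exponent of this guarantee cannot be improved. The reason is that a long chain of agents, each costing slightly more than a friendship, simulates a friendship of weight $1/2$. We write $\alpha(H)$ for the independence number of a graph $H$.

**Lemma 6.** *Let $H=(V,E)$ be a graph on $\nu$ vertices with a proper colouring $\chi:V\to A$, and let $L\ge1$ be an integer. In time polynomial in $\nu$, $m$ and $L$, one can construct an instance with at most $7L\nu^2$ agents, binary weights, cost ratio $1+\frac1{2L}$ and $\mathsf{opt}=\alpha(H)/2$.*

*Proof.* We first construct an instance whose friendship edges, called *links*, have weight $1/2$.

- Each $e\in E$ has an *edge agent*, whose preferences are all zero.
- Each $v\in V$ has a path of links, with two *end agents* and one *inner agent* for every edge incident to $v$. Each inner agent is also linked to the corresponding edge agent.
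- Inner agents have preference $-1$ for every activity. The end agents of $v$ have preference $0$ for $\chi(v)$ and $-1$ for all other activities.

Given an assignment, split each path into maximal runs of consecutive agents sharing an activity of $A$. Credit each run with its preferences, its internal links, and its links to edge agents in the same activity. These credits sum to the welfare. A run with $k$ inner agents and $\ell$ end agents receives at most
$$\frac{k+\ell-1}{2}+\frac k2-k=\frac{\ell-1}{2}.$$
Each missing edge agent lowers this amount by $1/2$, and each end agent in the wrong activity lowers it by $1$.

A run therefore has positive credit only if it is the whole path of some $v$, assigned to $\chi(v)$ together with all its edge agents. Its credit is then $1/2$. Adjacent vertices have different colours and share an edge agent, so the vertices with positive credit are independent. Conversely, any independent set can be realized in this way, with all other agents void. The optimum is thus $\alpha(H)/2$.

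Now replace each link by a chain of $L+1$ edges through $L$ new agents. On each edge, one endpoint gives weight $1$ and the other gives weight $0$. New agents have preference $-1-\frac1{2L}$ for every activity.

If the whole chain, including its endpoints, shares an activity of $A$, then its edges and new agents contribute
$$(L+1)-L\Big(1+\frac1{2L}\Big)=\frac12.$$
Otherwise, fix an edge of the chain that contributes nothing. Charge each contributing edge to its endpoint nearer to the fixed edge. These endpoints are distinct participating new agents, each with cost greater than $1$. The chain then contributes at most $0$, and leaving its new agents void achieves $0$.

Each chain therefore behaves exactly like the link it replaces, and the optimum is unchanged. The number of agents is $3|E|+2\nu+L(4|E|+\nu)\le7L\nu^2$. ∎

We use two known results. For every $\eta>0$:

- it is NP-hard to approximate $\alpha(H)$ within $\nu^{1-\eta}$ [25];
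- assuming the UGC, it is NP-hard to distinguish $\alpha(H)\ge(\frac12-\eta)\nu$ from $\alpha(H)\le\eta\nu$ [16].

A proof of the UGC has recently been announced [20]. We keep it as an explicit hypothesis.

**Theorem 4.** *Fix $\varepsilon>0$ and rationals $c_0>1$ and $\beta\in[0,1)$. Unless $\mathsf P=\mathsf{NP}$, even for binary weights, no polynomial-time algorithm achieves:*

1. *ratio $n^{1/2-\varepsilon}$ on instances with $c\le c_0$;*
2. *ratio $n^{(1-\beta)/2-\varepsilon}$ on instances with $c\le1+n^{-\beta}$;*
3. *assuming the UGC, ratio $m/2-\varepsilon$ on instances with $c\le c_0$, for any fixed $m\ge3$.*

*Proof.* For the first two claims, apply Lemma 6 with $A=V$ and $\chi(v)=v$.

For Claim 1, choose a constant $L$ with $1+\frac1{2L}\le c_0$. Then $n=O(\nu^2)$, so the stated ratio would approximate $\alpha(H)$ within $O(\nu^{1-2\varepsilon})$.

For Claim 2, let $n$ be the smallest integer with $n^{1-\beta}\ge7\nu^2$, and let $L=\lceil n^\beta/2\rceil\le n^\beta$. The instance has at most $n$ agents and cost ratio at most $1+n^{-\beta}$. Add isolated agents with zero preferences until there are exactly $n$. Since $n=O(\nu^{2/(1-\beta)})$, the reduction is polynomial, and the stated ratio is again $O(\nu^{1-2\varepsilon})$.

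For Claim 3, form the product graph $H'$ on $V\times A$. Vertices $(u,a)$ and $(v,a')$ are adjacent when $\{u,v\}\in E$ and $a\ne a'$. The second coordinate is a proper colouring, and $\alpha(H')\ge m\,\alpha(H)$.

In any independent set of $H'$, the vertices of $V$ that appear at least twice are independent in $H$. Hence $\alpha(H')\le\nu+(m-1)\alpha(H)$. It is therefore hard to distinguish $\alpha(H')\ge m(\frac12-\eta)\nu$ from $\alpha(H')\le(1+m\eta)\nu$. Apply Lemma 6 to $H'$ with $L$ as in Claim 1, and take $\eta$ sufficiently small. ∎

### 4.3 Bounded Margin

In the instances above, costs consume almost all the benefit of an optimum. We now show that this is necessary for a large inapproximability factor.

A *fractional assignment* $\mathbf x$ gives each agent a probability distribution $(x_{ia})$ on $A\cup\{a_\emptyset\}$. For $U\subseteq\mathcal N$, define
$$P_U(\mathbf x)=\sum_{i\in U}\sum_{a\in A}p_i(a)x_{ia},\qquad W_U(\mathbf x)=\sum_{\{i,j\}\subseteq U}\hat w(i,j)\sum_{a\in A}\min\{x_{ia},x_{ja}\}.$$
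Let $M=m+1$ and $\lambda_0=\mu_0=0$. For $h\ge1$, let
$$\lambda_h=\tfrac1M+\big(1-\tfrac1M\big)\lambda_{h-1},\qquad \mu_h=\tfrac1M+\big(1-\tfrac2M\big)\mu_{h-1}.$$
Then $0\le\mu_h\le\lambda_h$, and
$$\lambda_h=1-(1-1/M)^h,\qquad \mu_h=\tfrac12\big(1-(1-2/M)^h\big).$$

**Lemma 7.** *Given $\mathbf x$, $U$ and $h$, a packing within $U$ of value at least $\lambda_hP_U(\mathbf x)+\mu_hW_U(\mathbf x)$ can be computed deterministically, in time polynomial in the input size and $h$.*

*Proof.* We use induction on $h$. For $h=0$, take the empty packing.

For $h\ge1$, draw $a\in A\cup\{a_\emptyset\}$ and $\tau\in(0,1]$ independently and uniformly, and let $S=\{i\in U:x_{ia}\ge\tau\}$. Set $f_{a_\emptyset}=0$. The expectation of $f_a(S)$ is $(P_U+W_U)/M$.

Each agent stays outside $S$ with probability exactly $1-1/M$; equality matters because preferences can have either sign. Both members of a pair stay outside with probability at least $1-2/M$. Thus
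$$\mathbb E\big[f_a(S)+\lambda_{h-1}P_{U\setminus S}+\mu_{h-1}W_{U\setminus S}\big]\ge\lambda_hP_U+\mu_hW_U.$$
There are at most $M(n+1)$ possible pairs $(S,a)$. Choose one maximizing the expression in brackets, keep it as a group unless $a=a_\emptyset$, and continue on $U\setminus S$ with $h-1$. ∎

**Theorem 5.** *For non-negative weights, a $2/s$-approximation can be computed in polynomial time on instances of margin $s$, without knowing $s$.*

*Proof.* Scale all values to integers. We may assume $\Gamma\ge1$. Let $\bar h=M\lceil\log_2(2\Gamma)\rceil$, so that $(1-1/M)^{\bar h}\le1/(2\Gamma)$.

For each $h=0,\dots,\bar h$, maximize $\lambda_hP_{\mathcal N}+\mu_hW_{\mathcal N}$ over fractional assignments. This is a linear program because weights are non-negative. Round each solution by Lemma 7 and return the best packing. Its value $b$ is a non-negative integer.

Assume $\mathsf{opt}>0$, and let $B$ and $C$ be the benefit and cost of an optimum attaining the margin. This optimum is feasible for every program. Since $\lambda_h\ge\mu_h$,
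$$b\ge\mu_hB-\lambda_hC\qquad(0\le h\le\bar h).\tag{3}$$

If $C=0$, taking $h=\bar h$ gives $2b\ge B-B/(2\Gamma)\ge B-\frac12$. By integrality, $2b\ge B=\mathsf{opt}$.

Otherwise, $\theta=C/B=1-s$ lies in $[1/\Gamma,1)$. We can write $\theta=(1-1/M)^h(1-\tau/M)$ with $0\le h<\bar h$ and $\tau\in[0,1]$. Average (3) for $h$ and $h+1$ with coefficients $1-\tau$ and $\tau$. The coefficient of $-C$ becomes $1-\theta$, and that of $B$ becomes
$$\tfrac12\big(1-(1-2/M)^h(1-2\tau/M)\big)\ge\tfrac12(1-\theta^2),$$
because $0\le1-2x\le(1-x)^2$ on $[0,\frac12]$. Therefore
$$b\ge\tfrac12(1-\theta^2)B-(1-\theta)\theta B=\tfrac12s^2B=\tfrac s2\,\mathsf{opt}.\qquad∎$$

For the lower bound, we use Feige's covering gap [8] in the form given by Feige, Lovász and Tetali [10]. For every fixed $\eta>0$, the following problem is NP-hard.

> **Gap Cover problem**
>
> *Input:* An integer $t$ and a family of subsets of an $n$-element set, each of size $k=n/t$.
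>
> *Problem:* Distinguish between two cases.
>
> **Yes:** some $t$ subsets partition the ground set.
>
> **No:** for every $1\le j\le t/\eta$, any $j$ subsets cover at most $\big(1-(1-1/t)^j+\eta\big)n$ elements.

We take $1/\eta$ to be an integer. We may assume $k\ge2$ by duplicating elements, and $t\ge1/\eta$ because bounded $t$ can be handled by enumeration.

**Theorem 6.** *Fix a rational $s\in(0,1]$ and $\varepsilon>0$. Unless $\mathsf P=\mathsf{NP}$, no polynomial-time algorithm achieves ratio $2/s-\varepsilon$ on all instances of margin at least $s$, even if every weight equals $1$.*

*Proof.* Let $\theta=1-s$. Create an agent for each element and an activity for each subset, and set all weights to $1$. An agent has preference $-\theta(k-1)$ for the subsets containing her, and $-2n$ for the others. No optimum uses a preference $-2n$, since making that agent void loses weights totalling at most $2(n-1)$.

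In an optimum, every agent therefore has utility at most $s(k-1)$. In the Yes case, the partition attains this bound for everyone. Its benefit is $n(k-1)$, so $\mathsf{opt}=s\,n(k-1)$ and the margin is at least $s$.

In the No case, let $kq_1\ge kq_2\ge\cdots$ be the group sizes of an optimum, padded with zeros. Then $q_j\in[0,1]$ and $\sum_jq_j\le t$. Define $\psi(q)=q(q-\theta)_+$. Since $kq_j-1\le(k-1)q_j$,
$$\mathsf{opt}=\sum_jkq_j\big(kq_j-1-\theta(k-1)\big)\le k(k-1)\sum_j\psi(q_j).\tag{4}$$

Put $g_j=(1-1/t)^{j-1}$ and $J=t/\eta$. The covering condition gives
$$\sum_{l\le j}(q_l-g_l)\le\eta t\qquad(j\le J).$$
The function $\psi$ is convex and non-decreasing on $[0,\infty)$. Its right derivatives $\psi'(q_j)$ lie in $[0,2]$ and are non-increasing in $j$. Convexity and summation by parts yield
$$\sum_{j\le J}\big(\psi(q_j)-\psi(g_j)\big)\le\sum_{j\le J}\psi'(q_j)(q_j-g_j)\le2\eta t.$$

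For $j>J$, we have $q_j\le t/j\le\eta$, so these terms contribute at most $\eta\sum_jq_j\le\eta t$ to $\sum_j\psi(q_j)$. Finally, $g_j\le e^{-(j-1)/t}$ gives
$$\sum_j\psi(g_j)\le1+\int_0^\infty\psi(e^{-x/t})\,dx=1+t\int_\theta^1(q-\theta)\,dq=1+\frac{ts^2}{2}.$$

Substituting in (4) and using $1\le\eta t$, we obtain $\mathsf{opt}\le(s^2/2+4\eta)\,n(k-1)$. For sufficiently small $\eta$, an algorithm with ratio $2/s-\varepsilon$ exceeds this welfare on every Yes instance, and so distinguishes the two cases. ∎

### 4.4 A Single NOM Mechanism

Let $\mathcal A$ return the best of the assignments from Theorems 2, 3 and 5, and apply Theorem 1 with $\varepsilon=1/3$. For $m\ge3$ and $n\ge2$, all the ratios in these theorems exceed $4/3$, so all are preserved.

**Corollary 1.** *On every admissible domain with non-negative weights and $m\ge3$, there is a deterministic polynomial-time NOM mechanism whose ratio on an instance of cost ratio $c$ and margin $s$ is at most*
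$$\min\Big\{2+3\sqrt{(c-1)_+\,n},\ \ \sqrt n,\ \ \frac m2,\ \ \frac2s\Big\}.$$

For $m\le2$, Theorems 1 and 2 give a polynomial-time NOM mechanism with ratio $1+\varepsilon$ on the same domains, for every fixed $\varepsilon>0$.

## 5 Future Work

We have located the cost ratio at which constant approximation ends, but we do not know whether $2$ is the best constant at $c=1$. Our lower bounds also treat the rows of Table 1 separately. The joint dependence on the margin and the number of activities remains to be determined.

On the incentive side, Mechanism 1 needs preferences that are unbounded above. Algorithm 1 remains a $2$-approximation for $\mathcal P=\{-1,0,1\}$ and binary weights, and it would be interesting to obtain this ratio with NOM on that domain.

Finally, as in [14], an agent may receive negative utility for the benefit of others. We leave open whether a similar threshold exists when every participant must prefer her assignment to staying out.

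## A Appendix

### A.1 Missing Proofs

*Proof of Lemma 1.* A quadratic polynomial in $0/1$ variables whose quadratic coefficients are non-negative can be maximized by a minimum cut computation [21]. Each $f_a$ has this form, which proves the first claim and settles $m=1$.

For two distinct activities $a,a'$, let $\xi_i$ indicate $z_i=a$ and let $\zeta_i$ indicate $z_i\ne a'$. Assignments to $\{a,a',a_\emptyset\}$ correspond to the choices with $\xi_i\le\zeta_i$ for all $i$. Their welfare is
$$\sum_i\big(p_i(a)\xi_i+p_i(a')(1-\zeta_i)\big)+\sum_{\{i,j\}}\hat w(i,j)\big(\xi_i\xi_j+(1-\zeta_i)(1-\zeta_j)\big).$$
This expression is at most $2\Gamma$ for every choice of the variables. Subtracting $(2\Gamma+1)\sum_i\xi_i(1-\zeta_i)$ therefore enforces the constraints, and keeps all quadratic coefficients non-negative. It remains to try every pair of activities. ∎

*Proof of the running time in Lemma 2.* There are at most $n$ iterations. Fix an iteration and an activity $a$ admitting a group of positive value. Let $S^*$ maximize $f_a(S)/\sqrt{\sigma(S)}$ among these groups, with ratio $\gamma>0$.

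All points $(\sigma(S),f_a(S))$, for sets $S$ of remaining agents, lie on or below the strictly concave curve $x\mapsto\gamma\sqrt x$. The point of $S^*$ lies on the curve. If $q^*$ is the slope of the tangent there, this point is the unique one maximizing $f_a(S)-q^*\sigma(S)$. Hence it defines a linear piece of
$$q\longmapsto\max_S\big(f_a(S)-q\,\sigma(S)\big).$$

This convex function has at most $\sigma(\mathcal N)+1$ pieces. For any rational $q$, a minimum cut computation gives its value and a maximizing set. Start with $q=\pm(2\Gamma+1)$, and repeatedly evaluate the function where two consecutive known lines intersect. This finds all pieces, with a set for each, in $O(\sigma(\mathcal N)+1)$ evaluations [7]. Comparing the squared ratios of the resulting groups of positive value, over all activities, implements the iteration. ∎
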